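# Linear bandits with bounded minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of linear bandits on the unit sphere of $\mathbb R^d$ when the subgaussian noise parameter vanishes linearly at the unknown vector. Lumbreras and Tomamichel introduced this model, proved the bound $O(d^4\log^3T)$, and asked for a matching lower bound. We show that for all $d\ge2$ and $T\ge 1$ the minimax regret is of order $\min\{d^2\log(1+T/d^2),\,d^3\}$. In particular, it is bounded in the time horizon. Our algorithm discards actions whose rewards fluctuate too much, since these cannot be close to the optimum, and estimates the remaining actions from the quiet ones. The lower bound uses a nested family of caps on which the noise level reveals little about the unknown vector for an exponentially long time.

## 1. Introduction

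**Background.** A linear bandit learner repeatedly plays an action $a_t$ and observes $r_t=\langle\theta,a_t\rangle+\epsilon_t$, where $\theta$ is unknown. On the unit sphere with noise of constant size, its regret must grow like $\sqrt T$ (see Lattimore and Szepesvári, 2020, for background). Lumbreras and Tomamichel (2024) found that this changes if the noise fades near $\theta$: their algorithm LinUCB-VN has expected regret $O(d^4\log^3T)$. Zhan et al. (2025) extended polylogarithmic regret to convex losses with quadratic growth. Related noise conditions appear in black-box optimization (Astete-Morales et al., 2016).

Further progress came from pure-state tomography, where only the *variance* of the rewards vanishes. For a qubit, Lumbreras, Terekhov and Tomamichel (2024) proved the bounds $O(\log^2T)$ and $\Omega(\log T)$. For states of dimension $d$, Lumbreras and Tomamichel (2026) obtained $O(d^3\log^2T)$, and Senge (2026, Section 10.30.23) reports the tight order $d^2\log T$ in a regime with $T\ge d^3$. All these bounds diverge with $T$, which suggests that $d^2\log T$ is also the answer for subgaussian noise. We show that this is true only up to horizons exponential in $d$.

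**Model and main result.** We keep the model of Lumbreras and Tomamichel (2024) unchanged. The actions and $\theta$ are unit vectors, and $\epsilon_t$ is conditionally $\sigma_t$-subgaussian with
$$\sigma_t^2\le 1-\langle\theta,a_t\rangle^2. \tag{1}$$
The law of the noise is otherwise arbitrary. It is unknown to the learner and may depend on the past.

**Theorem 1 (main result, informal version).** *For all $d\ge2$ and $T\ge1$, the minimax expected regret under (1) is*
$$\Theta\Big(\min\big\{d^2\log(1+T/d^2),\ d^3\big\}\Big),$$
*with universal constants. It is attained by a deterministic algorithm that does not know $T$.*

The precise statements are Theorems 6 and 7. The upper bound improves on $d^4\log^3T$ by a factor of order at least $d^2\log^2T$. To our knowledge it is the first bound for this model that stays finite as $T\to\infty$. The lower bound answers the question of a matching minimax bound raised by Lumbreras and Tomamichel (2024, Section 7).

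There is no conflict with the quantum lower bounds. A reward in $\{-1,1\}$ with mean $\langle\theta,a\rangle$ has variance $1-\langle\theta,a\rangle^2$, but it does not satisfy (1) near $\theta$. Vanishing variance and a vanishing subgaussian parameter therefore lead to different minimax rates.

**Technical challenges.** Suppose that $\theta$ has been located to within distance $\Delta$. Nearby actions have noise of size $\Delta$, and their mean rewards differ by about $\Delta^2$. Halving $\Delta$ by regression takes about $d^2/\Delta^2$ rounds and costs regret $d^2$. Every scale has the same price, which produces the logarithm.

To make the prices summable, we cover the region by a net of mesh $s\ll\Delta$. The net point closest to $\theta$ has noise at most $s$, so any point with visibly larger noise can be deleted. We explore using surviving points only. In each block of rounds, the environment must then either give accurate observations or let us delete a point. The second option is available only $(3\Delta/s)^d$ times, which is negligible compared with $1/\Delta^2$ once $\Delta$ is exponentially small in $d$. Because the noise can change after every test, we need a confidence bound in terms of the fluctuations that actually occurred.

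The difficulty in the lower bound is that a noise level depending on $\theta$ carries information about $\theta$. We make it piecewise constant on nested random caps. It then says nothing about the next cap until the learner hits that cap, and a blind guess does so with probability $e^{-\Omega(d)}$. This keeps the price $d^2$ in force for $\Omega(d)$ scales.

## 2. Notation and model

Throughout, $d\ge2$, $[n]=\{1,\dots,n\}$, $\log$ is the natural logarithm, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $e_1,\dots,e_d$ for the standard basis. Let $\Pi(x)=x/\|x\|$, with $\Pi(0)=e_1$. Since $\Pi(x)$ is a point of $\mathbb S$ nearest to $x$,
$$\|\Pi(x)-y\|\le2\|x-y\|\qquad\text{for all }y\in\mathbb S. \tag{2}$$

In round $t$ the learner chooses $a_t\in\mathbb S$ and receives $r_t=\langle\theta,a_t\rangle+\epsilon_t$. Let $\mathcal F_{t-1}$ be generated by $a_1,r_1,\dots,a_{t-1},r_{t-1},a_t$. An *environment* consists of a vector $\theta\in\mathbb S$ and conditional laws for the noise such that
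$$\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le\exp\big(\lambda^2(1-\langle\theta,a_t\rangle^2)/2\big)\qquad\text{for all }\lambda\in\mathbb R.$$
We define the gap of an action, the observed loss, and the regret by
$$\mu(a)=1-\langle\theta,a\rangle=\tfrac12\|\theta-a\|^2,\qquad \ell_t=1-r_t=\mu(a_t)-\epsilon_t,\qquad \operatorname{Regret}(T)=\sum_{t=1}^T\mu(a_t).$$
Since $1-\langle\theta,a\rangle^2\le2\mu(a)$, the noise is conditionally centered and $\|\theta-a_t\|$-subgaussian. Hence
$$\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\|\theta-a_t\|^2,\qquad \mathbb E[\epsilon_t^4\mid\mathcal F_{t-1}]\le16\|\theta-a_t\|^4, \tag{3}$$
where the second bound follows by integrating the subgaussian tail. Our rate is the nondecreasing function
$$\Phi(T)=d^2\min\{\log(1+T/d^2),\ d\}.$$

## 3. Exploration design and confidence bound

We need two tools, both proved in Appendix A. The first lets us estimate an affine function on a finite set by sampling a few points *of that set*. It is an affine form of the volumetric spanners of Hazan, Karnin and Meka (2014), with the determinant argument of Bhaskara, Mahabadi and Vakilian (2023). Set $m=2(d+1)\le3d$.

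**Lemma 2.** *Every nonempty finite set $G\subset\mathbb R^d$ contains points $z_1,\dots,z_m$, not necessarily distinct, such that every $x\in G$ has coefficients $w_i(x)$ with*
$$x=\sum_{i=1}^mw_i(x)z_i,\qquad\sum_{i=1}^mw_i(x)=1,\qquad\sum_{i=1}^mw_i(x)^2\le1.$$

For $G\subset\mathbb S$ this gives $\mu(x)=\sum_iw_i(x)\mu(z_i)$.

The second tool bounds a martingale by its realized quadratic variation. It is a variant of familiar second-order inequalities (Cesa-Bianchi, Mansour and Stoltz, 2007; Bercu and Touati, 2008).

**Lemma 3.** *Let $X_1,\dots,X_n$ be martingale differences with $\sum_t\mathbb E[X_t^4\mid\mathcal F_{t-1}]\le\kappa$ almost surely, for a constant $\kappa$. For all $\lambda,u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_tX_t\Big|\le\lambda\sum_tX_t^2+\lambda^3\kappa+\frac u\lambda .$$

## 4. Algorithm for bounded regret: Sieve-VN

The algorithm works in phases. A phase receives a center $c\in\mathbb S$ and a radius $\Delta\le2$, which is a power of two. If $\|\theta-c\|\le\Delta$, it should return a point within $\Delta/2$ of $\theta$. There are two kinds of phase. All arbitrary choices are made by a fixed deterministic rule.

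The first kind is a finite-difference estimate. Playing symmetric pairs around the current estimate follows Lumbreras and Tomamichel (2024, 2026).

> **Probe**$(c,\Delta)$. Set $h=\Delta/4$ and $L=2^{16}d/\Delta^2$.
>
> 1. For each $i\in[d]$ and each sign, play $\Pi(c\pm he_i)$ for $L$ rounds. Let $\bar r_i^\pm$ be the average reward.
> 2. Return $\Pi(\tilde\theta)$, where $\tilde\theta_i=\big(\|c+he_i\|\,\bar r_i^+-\|c-he_i\|\,\bar r_i^-\big)/(2h)$.

The second kind takes an additional integer $k\ge2$ with $\Delta\le2^{-7kd}$. Its parameters are
$$\eta=2^{-k},\qquad s=\eta\Delta,\qquad B=8^{kd},\qquad N=\frac{2^{20}kd\,\eta^2}{\Delta^2},\qquad L=\frac NB. \tag{4}$$
The condition on $\Delta$ makes $L$ a positive integer.

> **Sieve**$(c,\Delta,k)$. Let $G_1$ be a maximal $s$-separated subset of $\{x\in\mathbb S:\|x-c\|\le\Delta\}$. For each block $b=1,\dots,B$:
>
> 1. Apply Lemma 2 to $G_b$ to obtain points $z_{b,i}$ and coefficients $w_{b,i}(x)$.
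> 2. For each $i\in[m]$, play $z_{b,i}$ for $L$ rounds. Call these rounds the *series* $(b,i)$. Let $\bar\ell_{b,i}$ and $Q_{b,i}$ be the averages of $\ell_t$ and $\ell_t^2$ over the series.
> 3. Form $G_{b+1}$ by deleting from $G_b$ every $z_{b,i}$ with $Q_{b,i}>4s^2$. If this would delete all points, set $G_{b+1}=G_b$ instead.
>
> Return a minimizer over $x\in G_{B+1}$ of $\ \hat\mu(x)=\frac1B\sum_{b=1}^B\sum_{i=1}^mw_{b,i}(x)\bar\ell_{b,i}$.

Recomputing a design on the surviving actions is standard in phased elimination (Lattimore and Szepesvári, 2020, Chapter 22). Here, however, actions are deleted because of their noise. Uneven noise has been exploited in other ways, for example by Zhao et al. (2023) and by Bhat, Luo and Saha (2026). Zhan et al. (2025) use the noise level as a signal when it is a fixed convex function of the action. We assume only the inequality (1).

The full algorithm chains the phases and starts over if its observed loss becomes too large. Let $\Psi(n)=2^{25}\Phi(n)$.

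> **Algorithm 1: Sieve-VN.** A *run* starts from $c_0=e_1$. For $j=0,1,2,\dots$, it sets $\Delta_j=2^{1-j}$ and $k_j=\lfloor j/(8d)\rfloor$, and computes
> $$c_{j+1}=\begin{cases}\textbf{Probe}(c_j,\Delta_j)&\text{if }j<16d,\\ \textbf{Sieve}(c_j,\Delta_j,k_j)&\text{if }j\ge16d.\end{cases}$$
> *Restart rule.* If, for some $n$, the losses $\ell_t$ in the first $n$ rounds of the run sum to more than $2\Psi(n)$, abandon the run at once and begin a new one.

For $j\ge16d$ we have $k_j\ge2$ and $\Delta_j\le2^{1-8k_jd}\le2^{-7k_jd}$, so every call to Sieve is valid.

## 5. Actions and error analysis of a phase

Both statements below are conditional on the history at the start of the phase and hold in every environment. Full proofs are in Appendix B.

**Lemma 4.** *Suppose that $\|\theta-c\|\le\Delta$. Then Probe$(c,\Delta)$ incurs regret at most $2^{18}d^2$. With probability at least $1-e^{-11d}$, its output is within $\Delta/2$ of $\theta$.*

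The next theorem is the central step. At small scales, the same progress can be made at a vanishing price.

**Theorem 5.** *Suppose that $k\ge2$ and $\|\theta-c\|\le\Delta\le2^{-7kd}$. Then Sieve$(c,\Delta,k)$ incurs regret at most $2^{23}d^2k4^{-k}$. With probability at least $1-\Delta-e^{-6kd}$, its output is within $\Delta/2$ of $\theta$.*

*Proof sketch.* The series are long enough that the net point nearest to $\theta$ is unlikely ever to be deleted. A block without deletions has mean squared noise $O(s^2)$. Any other block has mean squared noise $O(\Delta^2)$, but such blocks form a fraction at most $|G_1|/B\le\eta^2$ of the total. The overall mean squared noise is therefore $O(s^2)$. Lemma 3 then gives accuracy $3\Delta^2/64$ at every surviving point, which suffices to halve the radius.

## 6. Regret analysis

**Theorem 6.** *In every environment, Sieve-VN satisfies*
$$\mathbb E[\operatorname{Regret}(T)]\le2^{29}\,\Phi(T)\qquad\text{for all }T\ge1.$$
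*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\le2^{29}\,\Phi(T)\log(2/\delta)\qquad\text{simultaneously for all }T\ge1.$$

In particular, the expected regret over an infinite horizon is $O(d^3)$.

*Proof sketch.* In a run whose phases all succeed, each phase costs $O(d^2)$ and the phase lengths grow exponentially. This gives the logarithmic bound. Each value of $k$ is used in $8d$ phases, so the cost of all phases together is $O(d^3+d^3\sum_kk4^{-k})=O(d^3)$. Under (1), the observed cumulative loss stays comparable to the regret. The restart rule thus limits the cost of every run, and each run continues forever with probability at least $1/2$. Appendix C gives the details.

**Note.** The algorithm uses the fact that the optimal mean reward equals one, which is part of the model. Knowledge of the optimal value also plays a role in bounded regret for finitely many arms (Bubeck, Perchet and Rigollet, 2013). On the sphere it is not enough by itself, since constant noise still forces regret $\Omega(\sqrt T)$ (Lumbreras and Tomamichel, 2024, Appendix D).

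## 7. Minimax lower bound

The lower bound does not need noise that varies with time. Call an environment *stationary Gaussian* if $\epsilon_t=\sigma(a_t)\xi_t$, where the $\xi_t$ are independent standard normal variables and $\sigma$ is a fixed function with $\sigma(a)^2\le1-\langle\theta,a\rangle^2$.

**Theorem 7.** *There is a universal constant $c_*>0$ such that, for all $d\ge2$, all $T\ge1$ and every possibly randomized policy, some stationary Gaussian environment satisfies*
$$\mathbb E[\operatorname{Regret}(T)]\ge c_*\,\Phi(T).$$

*Proof sketch.* We generate $\theta$ by a random walk on $\mathbb S$ with geometrically decreasing steps $\rho_j$. Around the $j$-th point and its antipode we place caps of radius about $\rho_{j+1}$, and we keep the noise level constant between consecutive caps. Nested random balls are a classical device in metric bandits (Kleinberg, Slivkins and Upfal, 2008).

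Reveal the first $j-1$ steps to the learner. Until it enters the $j$-th pair of caps, it faces a Gaussian model with known variances, in which $n$ rounds give $O(d+n\rho_j^2/d)$ nats of information. For $j\le\lceil d/4\rceil$, Fano's inequality shows that entering takes $\Omega(d^2/\rho_j^2)$ rounds. It follows that round $t$ costs $\Omega(\min\{1,d^2/t\})$ up to an exponentially large time. Appendix D gives the details.

## 8. Open problems

- Theorem 7 uses a variance function unknown to the learner. What is the minimax regret if the noise is known to be Gaussian with variance exactly $1-\langle\theta,a\rangle^2$?
- Theorem 5 uses only centered noise and the moment bounds (3), whereas a variance bound alone allows regret $\Omega(\log T)$. How does the rate behave under a $p$-th moment condition with $2<p<4$?
- Does bounded regret persist when $\|\theta\|$ is unknown, or for convex losses with quadratic growth?
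- Our constants are far from practical. Is there an algorithm with the optimal rate that needs neither nets nor restarts?

## References

- S. Astete-Morales, M.-L. Cauwet, J. Liu and O. Teytaud. Simple and cumulative regret for continuous noisy optimization. *Theoretical Computer Science* 617:12–27, 2016.
- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 2008.
- A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.
- A. Bhat, H. Luo and A. Saha. One good source is all you need: near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.
- S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
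- E. Hazan, Z. Karnin and R. Meka. Volumetric spanners: an efficient exploration basis for learning. *COLT*, 2014. arXiv:1312.6214.
- S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Lumbreras, M. Terekhov and M. Tomamichel. Learning pure quantum states (almost) without regret. arXiv:2406.18370, 2024.
- J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. *COLT*, 2024. arXiv:2402.12042.
- J. Lumbreras and M. Tomamichel. Learning pure quantum states in any dimension (almost) without regret. arXiv:2605.09019, 2026.
- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
- J. Zhan, Y. Xin, K. Jin and Z. Zhang. A regularized online Newton method for stochastic convex bandits with linear vanishing noise. arXiv:2501.11127, 2025.
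- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. arXiv:2302.10371, 2023.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 2

Write $\bar x=(1,x)\in\mathbb R^{d+1}$ and work in the span of $\{\bar x:x\in G\}$, which has dimension $r\le d+1$. Choose $(z_1,\dots,z_m)\in G^m$ to maximize the determinant of $V=\sum_i\bar z_i\bar z_i^{\mathsf T}$ on this span. The maximum is positive because $m\ge r$.

For $x\in G$, put
$$w_i=\bar z_i^{\mathsf T}V^{-1}\bar x,\qquad h=\bar x^{\mathsf T}V^{-1}\bar x,\qquad h_i=\bar z_i^{\mathsf T}V^{-1}\bar z_i.$$
Then $\sum_iw_i\bar z_i=\bar x$, which gives the first two claims. Also $\sum_iw_i^2=h$ and $\sum_ih_i=r$.

By the matrix determinant lemma, replacing $z_i$ with $x$ multiplies $\det V$ by $(1+h)(1-h_i)+w_i^2$. By maximality this factor is at most $1$. Summing over $i$ gives $(1+h)(m-r)+h\le m$, so $h\le r/(m-r+1)\le1$. ∎

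### A.2 Proof of Lemma 3

For every real $y$,
$$e^{y-y^2}\le1+y+y^4.$$
For $y\ge-1/2$ this follows from $\log(1+y)\ge y-y^2$. For $y<-1/2$ the left side is at most $e^{-3/4}<1/2$, while the right side equals $\frac12+(y^2-\frac12)^2+(y+\frac12)^2$.

For either sign it follows that
$$\mathbb E\big[e^{\pm\lambda X_t-\lambda^2X_t^2}\mid\mathcal F_{t-1}\big]\le\exp\big(\lambda^4\,\mathbb E[X_t^4\mid\mathcal F_{t-1}]\big).$$
Thus the partial products of $\exp(\pm\lambda X_t-\lambda^2X_t^2-\lambda^4\mathbb E[X_t^4\mid\mathcal F_{t-1}])$ form a supermartingale, and
$$\mathbb E\exp\Big(\pm\lambda\sum_tX_t-\lambda^2\sum_tX_t^2-\lambda^4\kappa\Big)\le1.$$
Markov's inequality and a union bound over the two signs finish the proof. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 4

By (2), each action is within $2h=\Delta/2$ of $c$, and hence within $3\Delta/2$ of $\theta$. The phase has $2dL=2^{17}d^2/\Delta^2$ rounds, each with gap at most $9\Delta^2/8$. This proves the regret bound.

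Since $\|c\pm he_i\|\,\langle\theta,\Pi(c\pm he_i)\rangle=\langle\theta,c\rangle\pm h\theta_i$, the estimator is exact in the absence of noise. For a fixed $v\in\mathbb S$ we therefore have $\langle v,\tilde\theta-\theta\rangle=\sum_t\alpha_t\epsilon_t$, with coefficients determined at the start of the phase. As $\|c\pm he_i\|\le3/2$, the $2L$ rounds belonging to coordinate $i$ have $|\alpha_t|\le3|v_i|/(\Delta L)$. The sum is thus subgaussian with squared parameter at most
$$2L\cdot\frac9{\Delta^2L^2}\cdot\frac{9\Delta^2}4=\frac{81}{2L}.$$
It exceeds $\Delta/8$ with probability at most $\exp(-L\Delta^2/5184)=\exp(-1024d/81)$.

Take a $1/2$-net of $\mathbb S$ with at most $5^d$ points. The norm of any vector is at most twice its largest inner product with a net point. Hence $\|\tilde\theta-\theta\|\le\Delta/4$ except with probability at most $5^de^{-1024d/81}\le e^{-11d}$. Now apply (2). ∎

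### B.2 Proof of Theorem 5

Every action is within $2\Delta$ of $\theta$, and there are $mN$ rounds. The regret is therefore at most
$$2\Delta^2mN\le3\cdot2^{21}d^2k4^{-k}\le2^{23}d^2k4^{-k}.$$
By maximality of $G_1$, some $x^*\in G_1$ satisfies $\|x^*-\theta\|\le s$. A volume comparison and the inequalities $k,d\ge2$ give
$$|G_1|\le(1+2/\eta)^d\le4^{kd}\le\eta^2B. \tag{5}$$
We will also use $\Delta\le\eta^3$, which follows from $\Delta\le2^{-7kd}$.

**The point $x^*$ survives.** Let $E_1$ be the event that every series $(b,i)$ satisfies
$$\frac1L\sum_{t\in(b,i)}\epsilon_t^2\le2\|\theta-z_{b,i}\|^2. \tag{6}$$
Condition on the history at the start of a series, which determines its action $z$. If $z=\theta$, the noise is zero almost surely and (6) holds. Otherwise, by (3), failure of (6) implies that the martingale sum
$$\sum_{t\in(b,i)}\big(\epsilon_t^2-\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\big)$$
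exceeds $L\|\theta-z\|^2$. Its variance is at most $16L\|\theta-z\|^4$, so Chebyshev's inequality bounds the failure probability by $16/L$. Using (4), $m\le3d$ and $2k\le kd$, we obtain
$$\Pr(E_1^c)\le\frac{16mB}L=\frac{16mB^2}N\le\frac{48}{2^{20}k}\,2^{6kd+2k}\Delta^2\le2^{7kd}\Delta^2\le\Delta.$$

On $E_1$, every series played at $x^*$ satisfies
$$\sqrt{Q_{b,i}}\le\mu(x^*)+\sqrt2\,s\le s^2/2+\sqrt2\,s\le2s,$$
by the triangle inequality in $\mathbb R^L$. Thus $x^*\in G_{B+1}$, and the exceptional clause of step 3 is never used.

**The realized noise is small.** For $x\in G_1\setminus G_b$, set $w_{b,i}(x)=0$. For each $x\in G_1$, define
$$X_t(x)=w_{b,i}(x)\epsilon_t\qquad\text{for }t\text{ in the series }(b,i).$$
The coefficients of a block are determined before it starts. So, without conditioning on $E_1$, the $X_t(x)$ are martingale differences. By (3) and $\sum_iw_{b,i}(x)^4\le1$,
$$\sum_t\mathbb E[X_t(x)^4\mid\mathcal F_{t-1}]\le BL\cdot16(2\Delta)^4=256N\Delta^4. \tag{7}$$

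Call block $b$ *quiet* if $Q_{b,i}\le4s^2$ for all $i$, and *loud* otherwise. In a quiet block, the identity $\epsilon_t=\mu(a_t)-\ell_t$ shows that each series has root mean square noise at most $2\Delta^2+2s\le4s$. Since $\sum_iw_{b,i}(x)^2\le1$, the block contributes at most $16Ls^2$ to $\sum_tX_t(x)^2$.

On $E_1$, a loud block contributes at most $8L\Delta^2$ by (6). It also deletes at least one point, so by (5) there are at most $\eta^2B$ loud blocks. Consequently, on $E_1$,
$$\sum_tX_t(x)^2\le16BLs^2+8\eta^2BL\Delta^2=24Ns^2\qquad\text{for all }x\in G_1. \tag{8}$$

**Accuracy of the output.** Apply Lemma 3 to each $x\in G_1$, with $\kappa$ from (7), $\lambda=2^{-11}\eta^{-2}$ and $u=8kd$. Let $E_2$ be the event that all the resulting inequalities hold. By (5),
$$\Pr(E_2^c)\le2\cdot4^{kd}e^{-8kd}\le e^{-6kd}.$$

A point $x\in G_{B+1}$ belongs to every $G_b$. Lemma 2 therefore gives $\mu(x)-\hat\mu(x)=N^{-1}\sum_tX_t(x)$. On $E_1\cap E_2$, we conclude from (8) that
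$$|\hat\mu(x)-\mu(x)|\le24\lambda s^2+256\lambda^3\Delta^4+\frac u{\lambda N}=\Big(\frac{24}{2^{11}}+\frac{\Delta^2}{2^{25}\eta^6}+\frac1{64}\Big)\Delta^2\le\frac{3\Delta^2}{64}.$$
Since $x^*$ survives and $s\le\Delta/4$, the output $\hat x$ satisfies
$$\tfrac12\|\theta-\hat x\|^2=\mu(\hat x)\le\mu(x^*)+\frac{3\Delta^2}{32}\le\frac{\Delta^2}{32}+\frac{3\Delta^2}{32}=\frac{\Delta^2}8.$$
Hence $\|\theta-\hat x\|\le\Delta/2$. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Theorem 6

Fix a run and condition on the history before it. We first analyze this run with the restart rule switched off. This does not change its law up to the moment when the rule would fire. Let $R_n$, $M_n$ and $S_n=R_n-M_n$ be the sums of $\mu(a_t)$, $\epsilon_t$ and $\ell_t$ over its first $n$ rounds.

**Regret when all phases succeed.** Let $E$ be the event that $\|\theta-c_j\|\le\Delta_j$ for all $j$. This inequality always holds for $j=0$. Summing over the first phase that fails, Lemma 4 and Theorem 5 give
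$$\Pr(E^c)\le16d\,e^{-11d}+\sum_{j\ge16d}2^{1-j}+8d\sum_{k\ge2}e^{-6kd}\le\frac14.$$
On $E$, since $\sum_{k\ge2}k4^{-k}=7/36$, we have for every $n$
$$R_n\le16d\cdot2^{18}d^2+8d\cdot2^{23}d^2\cdot\frac7{36}\le2^{25}d^3.$$

For the logarithmic bound, note that on $E$ every phase costs at most $2^{20}d^2$. A Probe phase lasts $2^{17}d^2/\Delta_j^2$ rounds, and a Sieve phase lasts $mN\ge2^{20}d^2/\Delta_j$ rounds. In both cases phase $j$ lasts at least $2^{j+2}d^2$ rounds. If round $n$ lies in phase $j\ge1$, then $n\ge2^{j+1}d^2$, and so
$$R_n\le2^{20}d^2(j+1)\le2^{21}d^2\log(1+n/d^2).$$
If it lies in phase $0$, then $n\le2^{15}d^2$. Using $\log(1+x)\ge x/(1+x)$, we get $R_n\le2n\le2^{17}d^2\log(1+n/d^2)$. Altogether,
$$R_n\le\Psi(n)\quad\text{for all }n,\qquad\text{on }E. \tag{9}$$

**Comparing the loss with the regret.** The noise is conditionally subgaussian with squared parameter $2\mu(a_t)$. Hence both processes $\exp(\pm M_n/2-R_n/4)$ are nonnegative supermartingales starting at $1$. Define
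$$W=\sup_{n\ge0}\big(|M_n|/2-R_n/4\big)\ge0.$$
By Ville's inequality, such a supermartingale ever exceeds $e^u$ with probability at most $e^{-u}$. Thus
$$\Pr(W>u)\le2e^{-u},\qquad\mathbb E[W]\le2,\qquad\mathbb E[e^{W/2}]\le3. \tag{10}$$
The definition of $W$ gives $|M_n|\le R_n/2+2W$, and therefore
$$S_n\le\tfrac32R_n+2W,\qquad R_n\le2S_n+4W. \tag{11}$$

For $n\ge1$ we have $\Psi(n)\ge\Psi(1)\ge2^{24}$. On $E\cap\{W\le3\}$, inequalities (9) and (11) yield $S_n\le\frac32\Psi(n)+6\le2\Psi(n)$ for all $n\ge1$. This event has probability at least $3/4-2e^{-3}\ge1/2$. So, whatever the preceding history, a run is never abandoned with probability at least $1/2$.

**Summing over runs.** Now restore the restart rule, and let $K$ be the total number of runs. Then $\Pr(K\ge i)\le2^{1-i}$. Define $W_i$ like $W$, with the supremum restricted to the rounds actually played in run $i$, and put $W_i=0$ for $i>K$. Conditionally on the history before run $i$, it satisfies (10).

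Suppose that run $i$ has played $n\ge1$ rounds by time $T$. It was not abandoned after $n-1$ rounds, so $S_{n-1}\le2\Psi(T)$. Its last round costs at most $2$. By (11), simultaneously for all $T$,
$$\operatorname{Regret}(T)\le\sum_{i=1}^K\big(4\Psi(T)+4W_i+2\big). \tag{12}$$
The event $\{K\ge i\}$ is decided before run $i$ starts. Taking expectations gives
$$\mathbb E[\operatorname{Regret}(T)]\le2\big(4\Psi(T)+10\big)\le9\Psi(T)\le2^{29}\Phi(T).$$

Finally, let $q=\lceil\log_2(2/\delta)\rceil\le3\log(2/\delta)$. We have $\Pr(K>q)\le2^{-q}$. By (10) and successive conditioning,
$$\Pr\Big(\sum_{i\le q}W_i>4q\Big)\le3^qe^{-2q}\le2^{-q}.$$
These two events have total probability at most $\delta$. Outside them, (12) gives, for all $T$,
$$\operatorname{Regret}(T)\le q\big(4\Psi(T)+18\big)\le5q\Psi(T)\le2^{29}\Phi(T)\log(2/\delta).\qquad∎$$

## Appendix D. Proofs of Section 7

We will bound the regret averaged over a prior on environments that does not depend on the policy. By conditioning on its internal randomness, we may assume that the policy is deterministic.

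### D.1 An information bound

The following lemma is a form of the Gaussian mixture bound of Kakade and Ng (2004).

**Lemma 8.** *Fix a deterministic policy and a measurable function $\tau:\mathbb S\to(0,\infty)$. For $\vartheta\in\mathbb R^d$, let $P_\vartheta$ be the law of $(r_1,\dots,r_n)$ when $r_t$ has conditional law $\mathcal N(\langle\vartheta,a_t\rangle,\tau(a_t)^2)$. Let $\theta$ be a bounded random vector whose covariance $\Sigma$ satisfies $a^{\mathsf T}\Sigma a\le\beta\tau(a)^2$ for all $a\in\mathbb S$. Then there is a probability measure $\bar P$ on $\mathbb R^n$ with*
$$\mathbb E_\theta\,D_{\rm KL}(P_\theta\|\bar P)\le(d+n\beta)/2.$$

*Proof.* Let $p_\vartheta$ be the density of $P_\vartheta$ and let $\bar\theta=\mathbb E\theta$. Using the pseudoinverse of $\Sigma^{1/2}$, write $\theta=\bar\theta+\Sigma^{1/2}v$, where $\mathbb E\|v\|^2=\operatorname{rank}\Sigma\le d$.

Let $g\sim\mathcal N(0,I_d)$, and let $\bar P$ have density $\bar p(r)=\mathbb E_g\,p_{\bar\theta+\Sigma^{1/2}g}(r)$. Shifting $g$ by $v$ gives
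$$\bar p(r)=\mathbb E_g\Big[p_{\theta+\Sigma^{1/2}g}(r)\,e^{-\langle g,v\rangle-\|v\|^2/2}\Big].$$
A fixed reward sequence $r$ determines the actions, and $\log p_\vartheta(r)$ is then quadratic in $\vartheta$. Jensen's inequality yields
$$\log\bar p(r)\ge\log p_\theta(r)-\sum_{t=1}^n\frac{a_t^{\mathsf T}\Sigma a_t}{2\tau(a_t)^2}-\frac{\|v\|^2}2.$$
Thus $\log(p_\theta/\bar p)\le(n\beta+\|v\|^2)/2$ pointwise. Averaging proves the claim. ∎

### D.2 Proof of Theorem 7

If $d<10$, take $\theta=\pm e_1$ with equal probabilities and no noise. The first round has average regret $1$, while $\Phi(T)\le729$. We may therefore assume $d\ge10$.

**The prior.** On $\mathbb S$, define
$$D(x,y)=\sqrt{1-\langle x,y\rangle^2}=\|xx^{\mathsf T}-yy^{\mathsf T}\|_F/\sqrt2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The second expression shows that $D$ satisfies the triangle inequality. Moreover,
$$\mu(a)\ge\tfrac12D(a,\theta)^2,\qquad\min_\pm\|x\pm y\|\le\sqrt2\,D(x,y). \tag{13}$$

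Set $\gamma=2^{-24}$, $J=\lceil d/4\rceil$ and $\rho_j=\gamma^{j-1}$ for $j\ge1$. Start from $y_0=e_1$. For $j\in[J]$, given the previous points, draw $u_j$ uniformly from the unit sphere of $y_{j-1}^\perp$ and put
$$y_j=\sqrt{1-\rho_j^2}\;y_{j-1}+\rho_ju_j.$$
Let $\theta=y_J$. Since $D(y_{j-1},y_j)=\rho_j$,
$$D(y_i,y_l)\le2\rho_{i+1}\qquad\text{for }0\le i\le l\le J. \tag{14}$$

For $0\le j\le J$, let $U_j=\{a\in\mathbb S:D(a,y_j)\le4\rho_{j+1}\}$. Since $\rho_1=1$ and $4\rho_{j+1}+\rho_j\le4\rho_j$, we have $\mathbb S=U_0\supseteq U_1\supseteq\dots\supseteq U_J$. Define
$$\sigma(a)=\begin{cases}\rho_{j+1}&\text{if }a\in U_{j-1}\setminus U_j,\ j\in[J],\\0&\text{if }a\in U_J.\end{cases}$$
By (14),
$$a\notin U_j\quad\Longrightarrow\quad D(a,\theta)\ge2\rho_{j+1}. \tag{15}$$
Hence $\sigma(a)\le D(a,\theta)$ everywhere, and $(\theta,\sigma)$ is a stationary Gaussian environment.

Put $n_j=\gamma^2d^2/(144\rho_j^2)$. We claim that, under this prior,
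$$\Pr\big(a_t\in U_j\text{ for some }t\le n_j\big)\le\tfrac12\qquad\text{for every }j\in[J]. \tag{16}$$
Fix $j$ and let $n=\lfloor n_j\rfloor$, which we may assume to be positive. The next three steps prove (16) conditionally on $y_0,\dots,y_{j-1}$.

**Freezing the noise.** Let $\tau(a)=\max\{\sigma(a),\rho_{j+1}\}$. This function equals $\rho_{j+1}$ on $U_{j-1}$ and $\rho_{i+1}$ on $U_{i-1}\setminus U_i$ for $i<j$. It is therefore determined by the conditioning.

The functions $\tau$ and $\sigma$ agree outside $U_j$, so the two interactions can be coupled to agree up to and including the choice of the first action in $U_j$. Replacing $\sigma$ by $\tau$ thus leaves the probability in (16) unchanged. Call this probability $p$.

For each $a$ there is an $i\le j$ with $a\in U_{i-1}$ and $\tau(a)=\rho_{i+1}$. By (14),
$$D(a,y_l)\le6\rho_i=6\tau(a)/\gamma\qquad\text{for }j-1\le l\le J. \tag{17}$$

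**Bounding the information.** We have $\mathbb E[\theta\mid y_0,\dots,y_l]=\alpha_ly_l$, where $\alpha_l=\prod_{i=l+1}^J\sqrt{1-\rho_i^2}\le1$. The increments of this martingale are $\alpha_l\rho_lu_l$, and
$$\mathbb E[\langle a,u_l\rangle^2\mid y_0,\dots,y_{l-1}]=\frac{D(a,y_{l-1})^2}{d-1}.$$
Let $\Sigma$ be the conditional covariance of $\theta$. Orthogonality of the increments and (17) give
$$a^{\mathsf T}\Sigma a\le\sum_{l=j}^J\rho_l^2\,\frac{36\tau(a)^2}{\gamma^2(d-1)}\le\frac{144\rho_j^2}{\gamma^2d}\,\tau(a)^2=\frac d{n_j}\,\tau(a)^2.$$
Lemma 8 now provides a law $\bar P$ with $\mathbb E\,D_{\rm KL}(P_\theta\|\bar P)\le d$.

**Bounding the chance of a blind hit.** Fix $a\in\mathbb S$. If $a\in U_j$, then by (13) the point $y_j$ is within $6\gamma\rho_j$ of $a$ or of $-a$. This confines $u_j$ to the union of two sets of diameter at most $12\gamma$.

A subset of the unit sphere of $\mathbb R^{d-1}$ with diameter at most $r\le1$ has uniform measure at most $(d-1)r^{d-2}/2$. To see this, let $v_l$ be the volume of the unit ball of $\mathbb R^l$. The cone joining the set to the origin lies in a cylinder of height $1$ and radius $r$, which has volume $r^{d-2}v_{d-2}$. On the other hand, an inscribed double cone shows that $v_{d-1}\ge2v_{d-2}/(d-1)$.

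It follows that $\Pr(a\in U_j)\le d(12\gamma)^{d-2}$. Let $p_0$ be the probability of the event in (16) when the rewards are drawn from $\bar P$, independently of $y_j,\dots,y_J$. A union bound, together with $d^3\le4^d$ and $2(j-1)\le d/2$, gives
$$p_0\le n_j\,d\,(12\gamma)^{d-2}\le d^3\,12^d\gamma^{d-2(j-1)}\le(48\sqrt\gamma)^d\le e^{-4d}.$$

The relative entropy between the two joint laws of $(y_j,\dots,y_J,r_1,\dots,r_n)$ equals $\mathbb E\,D_{\rm KL}(P_\theta\|\bar P)\le d$. Data processing, applied to the event in (16), gives $p\log(1/p_0)-\log2\le d$. Hence
$$p\le\frac{d+\log2}{4d}\le\frac12,$$
which proves (16).

**Summing the regret.** All expectations now include the whole prior. By (13), (15) and (16),
$$\mathbb E[\mu(a_t)]\ge\rho_{j+1}^2\qquad\text{whenever }j\in[J]\text{ and }t\le n_j.$$
Since $d\ge10$,
$$n_J\ge\frac{\gamma^{4-d/2}d^2}{144}=\frac{2^{12d-96}d^2}{144}\ge2^dd^2.$$
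Let $c'=\gamma^6/144$. For $t\le2^dd^2$, choose the least $j\in[J]$ with $t\le n_j$. If $j=1$, then $\rho_{j+1}^2=\gamma^2\ge c'$. If $j\ge2$, then $\rho_{j+1}^2=c'd^2/n_{j-1}\ge c'd^2/t$. In both cases,
$$\mathbb E[\mu(a_t)]\ge c'\min\{1,d^2/t\}\ge c'\int_{t-1}^t\frac{d^2}{d^2+x}\,\mathrm dx.$$
Summing over $t\le T'=\min\{T,2^dd^2\}$, we obtain
$$\mathbb E[\operatorname{Regret}(T)]\ge c'd^2\log(1+T'/d^2)\ge c'\log2\cdot\Phi(T).$$
Some environment drawn from the prior has expected regret at least this large. The constant $c_*=c'\log2$ is smaller than $1/729$, so it also covers $d<10$. ∎
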